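# Sharp Approximation Ratios of Coordinate Descent for Fractional Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the ratio of a positive definite quadratic form to a squared seminorm. Fractional coordinate descent stops at coordinate-wise points, which are known to form a subset of the directional stationary points. We ask how far such a point can be from the *global* minimum, and we give sharp answers that do not depend on the dimension. For a diagonal numerator and no proximal term, the worst ratio is exactly 2 for monotone submodular denominators such as the top-$k$ norm, and exactly 3 for symmetric submodular denominators such as total variation. No algorithm with subexponentially many queries improves either constant, so plain coordinate descent is an optimal approximation algorithm for both classes. For the $\ell_p$ norm eigenvalue problem with at most $s$ nonzeros per row, the worst ratio is $2s-1$ when $p=1$ and $s$ when $p\ge2$. For $1<p<2$ we determine it up to an additive 2. Directional stationary points have no bounded ratio in any of these classes. From any starting point, the randomized method comes within a factor $1+\epsilon$ of our upper bounds in $O(n\log(1/\epsilon))$ coordinate steps.

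## 1. Introduction

Minimizing a ratio of two convex functions is NP-hard in general. Algorithms for it are therefore usually compared by the kind of stationary point they reach. This paper compares them by the objective value they guarantee. We consider the scale-invariant Fractional Minimization Problem
$$F^\star\triangleq\min_{x\in\mathbb R^n}\ F(x)\triangleq\frac{x^TQx}{N(x)^2},\tag{1}$$
with $F(x)=+\infty$ when $N(x)=0$. Two assumptions are in force. ***(A-i)*** $Q$ is symmetric positive definite. ***(A-ii)*** $N$ is a seminorm that is not identically zero. It need not be differentiable.

Yuan (2023a) introduced Fractional Coordinate Descent (FCD), which solves a one-dimensional fractional subproblem globally at each step. Its fixed points are the fractional coordinate-wise points (FCW-points). Under a local regularity condition, that paper proves
$$\{\text{global minimizers}\}\subseteq\{\text{FCW-points}\}\subseteq\{\text{directional points}\}\subseteq\{\text{critical points}\}.$$
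These inclusions say nothing about objective values, which leaves a basic question:

> *How large can $F(x)/F^\star$ be at an FCW-point $x$, and can another algorithm guarantee less?*

**Contributions.** ***(i)*** We bound $F^\star$ from below in terms of the $n$ coordinate subproblems at an arbitrary point. This gives the upper bounds in Table 1, and we construct examples for the lower bounds. See Section 5.2. ***(ii)*** We show that FCD approaches these guarantees geometrically from any start, with no error bound assumption. See Section 5.3. ***(iii)*** We prove that 2 and 3 are the exact approximation thresholds of the two submodular classes in the value oracle model. See Sections 5.4 and 6.

| Denominator $N$ | Directional points | FCW-points | Threshold for subexponentially many queries |
|---|---|---|---|
| monotone submodular | $\infty$ | $2$ | $2$ |
| symmetric submodular | $\infty$ | $3$ | $3$ |
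| $\Vert Gx\Vert_1$ | $\infty$ | $2s-1$ | |
| $\Vert Gx\Vert_p$, $1<p<2$ | $\infty$ | between $(s-1)/K_p$ and $s/K_p$ | |
| $\Vert Gx\Vert_p$, $p\ge2$ | $\infty$ | $s$ | |

*Table 1. The supremum of $F(x)/F^\star$ for diagonal $Q$ and proximal parameter $\theta=0$. Each row of $G$ has at most $s\ge2$ nonzeros. The constant $K_p\in[\frac12,1]$ is defined in (5). Theorem 5.4 covers every $Q$ and $\theta$.*

**Notations.** We write $\langle x,y\rangle_Q=x^TQy$ and $\|x\|_Q^2=x^TQx$. The $i$-th unit vector is $e_i$, and $t_+=\max(t,0)$. For vectors, $|x|$, $x_+$, $x\vee y$ (maximum) and $x\wedge y$ (minimum) are taken entrywise. We put $v(S)=\sum_{i\in S}v_i$. A set function $w$ on $[n]$ is submodular if $w(S\cup T)+w(S\cap T)\le w(S)+w(T)$, and we always assume $w(\emptyset)=0$. A function $N$ is submodular on a set of vectors if $N(x\vee y)+N(x\wedge y)\le N(x)+N(y)$ there.

## 2. Applications

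Our results concern three families of denominators.

• **Application I: Structured Sparsity Norms.** We call $N$ *monotone submodular* if $N(x)=N(|x|)$ and $N$ is nondecreasing and submodular on $\mathbb R^n_+$ (Patton et al., 2023). The class contains the top-$k$ norm, the $\ell_p$ norms and the ordered norms. It is closed under sums and rescaling of coordinates. Every nondecreasing submodular set function $w$ gives the example
$$N(x)=\int_0^\infty w(\{i:|x_i|>t\})\,dt=\max_{v\in P_w}\langle v,|x|\rangle,\tag{2}$$
where $P_w=\{v\ge0:v(S)\le w(S)\ \forall S\}$ is the polymatroid of $w$.

• **Application II: Total Variation.** We call $N$ *symmetric submodular* if it is submodular on all of $\mathbb R^n$. Every submodular $w$ with $w(S)=w([n]\setminus S)$ gives the example
$$N(x)=\int_{-\infty}^\infty w(\{i:x_i>t\})\,dt=\max_{v\in B_w}\langle v,x\rangle,\tag{3}$$
where $B_w=\{v:v(S)\le w(S)\ \forall S,\ v([n])=0\}$ is the base polytope of $w$. Cut functions give the total variation of graphs and hypergraphs. Problem (1) then asks for the signal with the most variation per unit of energy.

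The second equalities in (2) and (3) are the greedy theorem of Edmonds (1970); see Bach (2013). A maximizing $v$ is obtained by sorting the entries and evaluating $w$ on the $n$ prefixes. Submodularity of $N$ follows from the integrals, since the level sets of $x\vee y$ and $x\wedge y$ are unions and intersections.

• **Application III: $\ell_p$ Norm Eigenvalue Problem with Sparse Data.** Here $N(x)=\|Gx\|_p$ with $1\le p<\infty$, and each row of $G$ has at most $s$ nonzeros. We take $s\ge2$ throughout. The cases $p=1$ and $p=4$ are the $\ell_1$ PCA and ICA models in Yuan (2023a).

## 3. Related Work

***(i)* Coordinate-wise optimality.** Hierarchies of stationarity conditions are known for sparse optimization (Beck and Eldar, 2013), DC programs (Yuan, 2023b) and fractional programs (Yuan, 2023a). We know of no earlier approximation ratio for FCW-points.

***(ii)* Norm maximization.** For a general norm given by an oracle, the best polynomial-time ratio for (1) is of order $n/\log n$ (Brieden et al., 2001). Some structure is therefore needed for a dimension-free result. For explicit $G$ and $p\le2$, semidefinite programming achieves $\pi/2$ (Nesterov, 1998). Our results on Application III describe FCW-points, and we do not claim that FCD is the best algorithm there.

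***(iii)* Polymatroids.** With denominator (2) and diagonal $Q$, Problem (1) amounts to maximizing a weighted Euclidean norm over $P_w$. In our squared scale, Goemans et al. (2009) obtain $(1-1/e)^{-2}\approx2.50$ without weights and $O(\log^2n)$ with weights. The substitution $y_i=Q_{ii}x_i^2$ also gives a budgeted submodular problem. The $1-1/e$ guarantees for such problems (Soma et al., 2014; Feldman and Karbasi, 2020) again correspond to $2.50$. The closest earlier result is that of Cardinal and Dumeunier (2008). For coverage functions and $Q=I$, they show that a greedy algorithm has ratio 2 and that improving it is NP-hard. We obtain 2 at every FCW-point, for all monotone submodular denominators and all weights.

***(iv)* Symmetric submodular functions.** Feige et al. (2011) show that local search gives an optimal $\frac12$-approximation for maximizing a symmetric submodular set function. This corresponds to maximizing the $\ell_1$ norm over $B_w$ (Bach, 2013). We know of no earlier threshold for the Euclidean norm. Our query lower bounds use their hard instance and a variant of the instances of Nemhauser and Wolsey (1978) and Mirrokni et al. (2008).

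***(v)* Tools.** Lemma 5.3(i) is the standard overapproximation for partially separable functions (Richtárik and Takáč, 2016). The case $1<p<2$ uses the convexity argument behind Hanner's inequality (Hanner, 1956).

## 4. The Coordinate Descent Method

Fix $\theta\ge0$ and put $D_i\triangleq Q_{ii}+\theta/2$. For Problem (1), the surrogate numerator of FCD is
$$J_i(x,\eta)\triangleq\|x\|_Q^2+2(Qx)_i\,\eta+D_i\eta^2=\|x+\eta e_i\|_Q^2+\tfrac\theta2\eta^2 .$$
It is convenient to work with reciprocals. Let $R\triangleq1/F$ and $R^\star\triangleq1/F^\star$. For $N(x)>0$ define
$$R_i(x)\triangleq\sup_{\eta:\,J_i(x,\eta)>0}\frac{N(x+\eta e_i)^2}{J_i(x,\eta)},\qquad\Delta_i(x)\triangleq R_i(x)-R(x)\ge0,\qquad\Delta(x)\triangleq\sum_{i=1}^n\Delta_i(x).$$

> **Algorithm 1: FCD (Yuan, 2023a) for Problem (1).**
> Input: $x^0$ with $N(x^0)>0$, and $\theta\ge0$. For $t=0,1,2,\dots$:
>
> ***(S1)*** Select a coordinate $i$.
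>
> ***(S2)*** Find $\eta^t$ attaining $R_i(x^t)$.
>
> ***(S3)*** Set $x^{t+1}=x^t+\eta^te_i$. If the supremum is not attained, set $x^{t+1}=e_i$.

**Remarks.** ***(i)*** An unattained supremum equals the limit $N(e_i)^2/D_i$ at infinity, which is at most $R(e_i)$. Hence $R(x^{t+1})\ge R(x^t)+\Delta_i(x^t)$ in all cases. ***(ii)*** $R$ and $R_i$ are invariant under scaling of $x$, so iterates may be normalized. ***(iii)*** We consider three selection rules: uniformly random, best improvement (largest $\Delta_i$), and cyclic.

## 5. Theoretical Analysis

This section states the results. The proofs are in the **Appendix**.

### 5.1 Technical Preliminaries

**Definition 5.1.** A point $x$ with $N(x)>0$ is an *FCW-point* if $\Delta(x)=0$. It is a *directional point* if $F'(x;d)\ge0$ for all $d$.

FCW-points coincide with the parametric coordinate-wise points of Yuan (2023a), so our bounds cover those too. The next notion measures how well moves in one coordinate predict a move in all coordinates.

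**Definition 5.2 (Coupling Degree).** Let $\omega\ge1$. The seminorm $N$ has *coupling degree* $\omega$ if
$$N(x+d)-N(x)\le\frac1\omega\sum_{i=1}^n\big[N(x+\omega d_ie_i)-N(x)\big]\qquad\forall x,d.\tag{4}$$

**Lemma 5.3.** ***(i)*** *A sum of seminorms, each depending on at most $s$ coordinates, has coupling degree $s$.* ***(ii)*** *A symmetric submodular seminorm has coupling degree 2.*

The numerator enters through one constant. Let $\kappa\ge1$ be the least number with $\mathrm{diag}(D_1,\dots,D_n)\preceq\kappa Q$. If $Q$ is diagonal and $\theta=0$, then $\kappa=1$. If $Q=I$, then $\kappa=1+\theta/2$.

For $1<p<2$ we also define
$$\phi(t)\triangleq\frac{|1+t|^p+|1-t|^p}2-1,\qquad K_p\triangleq\sup_{t>0}\frac{2\phi(t)}{p\,t^2}.\tag{5}$$

### 5.2 Optimality Analysis

**Theorem 5.4 (Global Guarantee).** *Define $\Gamma$ as follows.*

- ***(a)*** $\Gamma=2\omega\kappa-1$ *if $N$ has coupling degree $\omega$.*
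- ***(b)*** $\Gamma=2\kappa$ *if $N$ is monotone submodular.*
- ***(c)*** $\Gamma=s\kappa/K_p$ *in Application III with $1<p<2$.*
- ***(d)*** $\Gamma=s\kappa$ *in Application III with $p\ge2$.*

*Then every $x$ with $N(x)>0$ satisfies*
$$R^\star\le\Gamma\,\big(R(x)+\Delta(x)\big).\tag{6}$$
*In particular, $F(x)\le\Gamma F^\star$ at every FCW-point.*

**Remarks.** ***(i)*** By Lemma 5.3, case (a) gives $\Gamma=4\kappa-1$ for symmetric submodular $N$, and $\Gamma=2s\kappa-1$ for $\ell_1$ PCA. ***(ii)*** Inequality (6) is a computable certificate: solving the $n$ subproblems at any point yields a lower bound on $F^\star$. ***(iii)*** The theorem does not extend to numerators with a linear term. See Appendix E.

**Theorem 5.5 (Sharpness).** *Let $Q=I$ and $\theta=0$. The supremum of $F(x)/F^\star$ over all dimensions, all instances of a class and all their FCW-points is:*

- ***(i)*** *$2$ for monotone submodular $N$, already for top-$k$ norms with rescaled coordinates;*
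- ***(ii)*** *$3$ for symmetric submodular $N$, and $2s-1$ in Application III with $p=1$;*
- ***(iii)*** *between $(s-1)/K_p$ and $s/K_p$ in Application III with $1<p<2$;*
- ***(iv)*** *$s$ in Application III with $p\ge2$.*

An FCW-point for $\theta=0$ remains one for $\theta>0$, so these lower bounds hold for every $\theta$. The next result shows that the guarantees depend on solving the subproblems globally.

**Proposition 5.6.** *In each class of Theorem 5.5, with $Q=I$ and $n\le3$, the ratio $F(x)/F^\star$ is unbounded over directional points. Except in Application III with $1<p\le2$, our examples are local minimizers.*

### 5.3 Convergence Analysis

**Theorem 5.7.** *Let $\Gamma$ be as in Theorem 5.4, and run Algorithm 1 from any $x^0$ with $N(x^0)>0$.*

***(i)*** *Under the random rule, for all $\epsilon>0$ and $t\ge0$,*
$$\Pr\big[F(x^t)>(1+\epsilon)\Gamma F^\star\big]\le(1+1/\epsilon)\,e^{-t/n}.$$

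***(ii)*** *Under the best improvement rule, $F(x^t)\le\Gamma F^\star/(1-e^{-t/n})$ for all $t\ge1$.*

***(iii)*** *Under the cyclic rule with $\theta>0$, $\lim_tF(x^t)\le\Gamma F^\star$.*

**Remarks.** The bounds in (i) and (ii) involve neither $F(x^0)$ nor a Lipschitz constant of $N$. They hold whether or not the iterates are close to a stationary point.

### 5.4 Query Lower Bounds

We now let an algorithm access the denominator (2) or (3) by querying values of $w$. A value of $N$, a greedy subgradient, and an exact FCD step each cost at most $2n$ such queries.

**Theorem 5.8.** *Let $Q=I$ and $\epsilon\in(0,1)$. In each case below there are $c>0$ and infinitely many $n$ with the following property. For every randomized algorithm making at most $e^{cn}$ queries, there is a $w$ on which, with probability at least $1-e^{-cn}$, the output $x$ satisfies*

- ***(i)*** *$F(x)\ge(2-\epsilon)F^\star$, for denominators (2);*
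- ***(ii)*** *$F(x)\ge(3-\epsilon)F^\star$, for denominators (3).*

**Remarks.** For both classes, the ratio of the worst FCW-point equals the ratio of the best algorithm. Restarts, larger blocks and convex relaxations cannot improve the worst case unless they use exponentially many queries.

## 6. Implementations

• **A Breakpoint Search for Submodular Denominators.** Fix $x$ and $i$. Sort the other coordinates in decreasing order, by magnitude for (2) and by value for (3). Let $S_0\subset\dots\subset S_{n-1}$ be the prefixes. The $2n$ values $w(S_j)$ and $w(S_j\cup\{i\})$ determine $\eta\mapsto N(x+\eta e_i)$, which is piecewise affine with at most $2n$ pieces. On a piece $a+b\eta$, a stationary point of the ratio with nonzero value solves
$$\big(aD_i-b(Qx)_i\big)\eta=b\|x\|_Q^2-a(Qx)_i .$$
Step (S2) thus reduces to comparing the breakpoints, at most one further point per piece, and the limit at infinity.

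• **Farthest Points of Submodular Polytopes.** The results above have the following dual form.

**Corollary 6.1.** *Let $c_1,\dots,c_n>0$ and $\epsilon,\delta\in(0,\frac12)$. With $O(n^2\log\frac1{\epsilon\delta})$ queries and probability at least $1-\delta$, FCD maximizes $\sum_ic_iv_i^2$ within a factor $2+\epsilon$ over $P_w$ for nondecreasing submodular $w$. It does so within a factor $3+\epsilon$ over $B_w$ for symmetric submodular $w$. Deterministically, $O(n^3\log\frac1\epsilon)$ queries suffice. Neither constant can be lowered with subexponentially many queries.*

# Appendix

Appendices A, B and C prove the results of Sections 5.1, 5.2 and 5.3. Appendix D treats Sections 5.4 and 6. Appendix E discusses the role of scale invariance.

## A. Proofs for Section 5.1

### A.1 Proof of Lemma 5.3

**(i)** Inequality (4) is additive in $N$, so we may assume that $N$ depends only on the coordinates in a set $S$ with $|S|\le s$. On these coordinates,
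$$x+d=\Big(1-\frac{|S|}s\Big)x+\sum_{i\in S}\frac1s(x+sd_ie_i).$$
Convexity gives (4), because the terms with $i\notin S$ vanish.

**(ii)** Let $a,b$ have disjoint supports and be both nonnegative or both nonpositive. The maximum and minimum of $x+a$ and $x+b$ are then $x+a+b$ and $x$, in some order. Submodularity gives
$$N(x+a+b)-N(x)\le[N(x+a)-N(x)]+[N(x+b)-N(x)].$$
By induction,
$$N(x+d)-N(x)\le\sum_i[N(x+d_ie_i)-N(x)]\qquad\text{if }d\ge0\text{ or }d\le0.\tag{7}$$
For general $d$, the point $x+d$ is the midpoint of $x+2d_+$ and $x-2(-d)_+$. Apply convexity, and then apply (7) to each endpoint. This gives (4) with $\omega=2$. ∎

## B. Proofs for Section 5.2

### B.1 A Scalar Lemma

**Lemma B.1.** *Let $1<p<2$ and $K=K_p$. Then $0\le\phi(t)\le|t|^p$ and $\frac12\le K\le1$. Moreover, there is $\tau\ge1$ such that for all real $a,b$,*
$$\frac{|a+b|^p+|a-b|^p}2-|a|^p\ \ge\ K\tau^{2-p}|b|^p-\Big(1-\frac p2\Big)K\tau^2|a|^p.\tag{8}$$

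*Proof.* Convexity of $|\cdot|^p$ gives $\phi\ge0$. Concavity of $y\mapsto y^{p/2}$ gives
$$\phi(t)\le(1+t^2)^{p/2}-1\le\min\big(|t|^p,\ \tfrac p2t^2\big),$$
so $K\le1$. Taking $t=2$ in (5) gives $K\ge(3^p-1)/(4p)\ge\frac12$, by Bernoulli's inequality.

On $(0,1)$ we have $\phi(t)/t^2=\sum_{k\ge1}\binom p{2k}t^{2k-2}$. All coefficients are nonnegative, so this ratio is nondecreasing there. It tends to 0 at infinity. Hence the supremum in (5) is attained at some $\tau\ge1$. Since $\phi$ is $C^1$,
$$\phi(\tau)=\tfrac p2K\tau^2,\qquad\phi'(\tau)=pK\tau .$$

Next, $y\mapsto\phi(y^{1/p})$ is convex on $[0,\infty)$. Indeed, with $\xi=y^{-1/p}$ its derivative is
$$\tfrac12\big[(1+\xi)^{p-1}+\operatorname{sign}(1-\xi)|1-\xi|^{p-1}\big].$$
This expression is continuous in $\xi$, and for $\xi\ne1$ its $\xi$-derivative is $\frac{p-1}2[(1+\xi)^{p-2}-|1-\xi|^{p-2}]\le0$. It is therefore nondecreasing in $y$.

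The tangent line at $y=\tau^p$ gives $\phi(t)\ge K\tau^{2-p}|t|^p-(1-\frac p2)K\tau^2$. Put $t=b/a$ and multiply by $|a|^p$ to obtain (8). The case $a=0$ follows by continuity. ∎

### B.2 Proof of Theorem 5.4

Inequality (6) is unaffected by scaling $x$ or $N$. We may thus assume $\|x\|_Q=N(x)=1$, and we must show $R^\star\le\Gamma(1+\Delta)$. Write $q=Qx$. By the definition of $R_i$,
$$N(x+\eta e_i)^2\le(1+\Delta_i)J_i(x,\eta)\qquad\forall i,\eta.\tag{9}$$
Taking square roots and using the AM-GM inequality yields
$$N(x+\eta e_i)-1\le\frac{\Delta_i}2+q_i\eta+\frac{D_i}2\eta^2 .\tag{10}$$
Let $u$ be a global minimizer with $\|u\|_Q=1$, so that $N(u)=\sqrt{R^\star}$. Since $N$ is even, we may assume $\langle u,x\rangle_Q\ge0$.

**(a)** Let $v$ be a subgradient of $N$ at $u$ for the inner product $\langle\cdot,\cdot\rangle_Q$. By homogeneity, $\langle v,u\rangle_Q=\sqrt{R^\star}$ and
$$\langle v,z\rangle_Q\le N(z)\le\sqrt{R^\star}\,\|z\|_Q\qquad\forall z.$$
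The equality case of the Cauchy–Schwarz inequality forces $v=\sqrt{R^\star}\,u$.

Put $\rho=\omega\kappa\ge1$. We combine (4) with (10) at $\eta=\omega d_i$, and use $\sum_iD_id_i^2\le\kappa\|d\|_Q^2$. For every $d$,
$$\langle v,x+d\rangle_Q\le N(x+d)\le1+\frac\Delta{2\omega}+\langle x,d\rangle_Q+\frac\rho2\|d\|_Q^2 .$$
The choice $d=(v-x)/\rho$ gives
$$\langle v,x\rangle_Q+\frac{\|v-x\|_Q^2}{2\rho}\le1+\frac\Delta{2\omega}.$$
Multiplying by $2\rho$ and expanding the square, we obtain
$$R^\star+2(\rho-1)\langle v,x\rangle_Q\le2\rho-1+\kappa\Delta .$$
The claim follows from $\langle v,x\rangle_Q\ge0$ and $\kappa\le2\rho-1$.

**(b)** Fix $z$ and let $I=\{i:|z_i|>|x_i|\}$. The proof of (7) applies to nonnegative increments inside $\mathbb R^n_+$. Hence
$$N(z)\le N(|x|\vee|z|)\le1+\sum_{i\in I}\big[N\big(|x|+(|z_i|-|x_i|)e_i\big)-1\big].$$
The $i$-th bracket equals $N(x+\eta e_i)-1$ for both values $\eta=\pm|z_i|-x_i$. For either value,
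$$q_i\eta+\frac{D_i}2\eta^2=\frac{D_i}2(z_i^2-x_i^2)+(q_i-D_ix_i)\eta .$$
Since $i\in I$, the two values of $\eta$ have opposite signs, and one of them makes the last term nonpositive. By (10), the bracket is at most $\frac12\Delta_i+\frac12D_iz_i^2$. Therefore
$$N(z)\le1+\frac\Delta2+\frac\kappa2\|z\|_Q^2 .$$
Taking $z=\sqrt{R^\star}\,u/\kappa$ gives $R^\star\le2\kappa+\kappa\Delta$.

**(c)** Let $\mu=p/(2-p)>1$ and $a=Gx$, so that $\sum_j|a_j|^p=1$. By (9) and the weighted AM-GM inequality,
$$N(x+\eta e_i)^p\le\tfrac p2J_i(x,\eta)+\big(1-\tfrac p2\big)(1+\Delta_i)^\mu .$$
Fix $z$. Average this over $\eta=\pm z_i$ and subtract 1:
$$\sum_{j:\,G_{ji}\ne0}\Big[\frac{|a_j+G_{ji}z_i|^p+|a_j-G_{ji}z_i|^p}2-|a_j|^p\Big]\le\tfrac p2D_iz_i^2+\big(1-\tfrac p2\big)\big[(1+\Delta_i)^\mu-1\big].$$
We apply (8) to each term on the left and sum over $i$, using four facts:

- Each row $j$ occurs for at most $s$ indices $i$.
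- Hölder's inequality gives $N(z)^p\le s^{p-1}\sum_{i,j}|G_{ji}z_i|^p$.
- The convex function $y\mapsto(1+y)^\mu-1$ vanishes at 0, so $\sum_i[(1+\Delta_i)^\mu-1]\le(1+\Delta)^\mu-1$.
- We have $sK\tau^2\ge1$, because $s\ge2$, $K\ge\frac12$ and $\tau\ge1$.

With $W\triangleq sK\tau^2(1+\Delta)^\mu$, the result is
$$K\tau^{2-p}s^{1-p}N(z)^p\le\tfrac p2\kappa\|z\|_Q^2+\big(1-\tfrac p2\big)\big[sK\tau^2+(1+\Delta)^\mu-1\big]\le\tfrac p2\kappa\|z\|_Q^2+\big(1-\tfrac p2\big)W .$$
Take $z=\sqrt{W/\kappa}\,u$. The right side becomes $W$, and $N(z)^2=R^\star W/\kappa$. Thus
$$R^\star\le\kappa\,\big(K\tau^{2-p}s^{1-p}\big)^{-2/p}\,W^{(2-p)/p}=\frac{s\kappa}K(1+\Delta).$$

**(d)** Divide (9) by $\eta^2$ and let $\eta\to\infty$. This gives $N(e_i)^2\le(1+\Delta)D_i$. The Cauchy–Schwarz inequality gives $(Gu)_j^2\le s\sum_iG_{ji}^2u_i^2$ for each row $j$. By the triangle inequality in $\ell_{p/2}$,
$$R^\star=\|Gu\|_p^2\le s\sum_iu_i^2N(e_i)^2\le s\kappa(1+\Delta).\qquad∎$$

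### B.3 Proof of Theorem 5.5

The upper bounds follow from Theorem 5.4 and Lemma 5.3. For $Q=I$ and $\theta=0$, a point is an FCW-point exactly when no change of one coordinate increases $R$.

**(i)** For $y,z\in\mathbb R^k$, let $N(y,z)$ be the top-$k$ norm of $(y,\beta z)$, with $\beta^2=2-1/k$. The point $x=(\mathbf 1,0)$ has $R(x)=k$.

While $z=0$ we have $N=\|y\|_1$, so $R\le k$. Setting one entry of $z$ to $\eta$ gives $N=\max(k,\,k-1+\beta|\eta|)$, and by Cauchy–Schwarz
$$(k-1+\beta|\eta|)^2\le\Big(\frac{(k-1)^2}k+\beta^2\Big)(k+\eta^2)=k(k+\eta^2).$$
So $x$ is an FCW-point. As $k\to\infty$, $R(0,\mathbf 1)/R(x)=2-1/k\to2$.

**(ii)** For $l=1,\dots,L$, take variables $y_l,y_l',z_{l,1},\dots,z_{l,s-1}$, and put $Z_l=\sum_iz_{l,i}$. Let $M=2L$, $\beta^2=1-1/M$, and
$$N=\sum_{l=1}^L\big(|y_l-\beta Z_l|+|y_l'-\beta Z_l|\big).$$
This is $\|Gx\|_1$ with $s$ nonzeros per row. The point $x$ with $y=\mathbf 1$, $y'=-\mathbf 1$, $z=0$ has $R(x)=M$.

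While $z=0$ we have $N=\|(y,y')\|_1$, so $R\le M$. Setting one entry of $z$ to $\eta$ gives $N=\max(M,\,M-2+2\beta|\eta|)$, and
$$(M-2+2\beta|\eta|)^2\le\Big(\frac{(M-2)^2}M+4\beta^2\Big)(M+\eta^2)=M(M+\eta^2).$$
So $x$ is an FCW-point. At the point $u$ with $y=y'=-\mathbf 1$ and all $z_{l,i}=2\beta$, we have
$$N(u)=\|u\|_2^2=M\big(1+2\beta^2(s-1)\big).$$
Hence $R(u)/R(x)\to2s-1$ as $L\to\infty$.

For $s=2$, this $N$ is a graph total variation with positively rescaled coordinates. It is therefore symmetric submodular, and the ratio tends to 3.

**(iii)** Keep the variables $y_l$ and $z_{l,i}$. Put $r=2/p\in(1,2)$, $\beta^{-2}=K_p+2L^{1-r}$, and
$$N^p=\sum_{l=1}^L\tfrac12\big(|y_l+\beta Z_l|^p+|y_l-\beta Z_l|^p\big).$$
The point $x=(\mathbf 1,0)$ has $R(x)=L^{r-1}$.

While $z=0$ we have $N=\|y\|_p$, so $R\le L^{r-1}$. Setting one entry of $z$ to $\eta$ gives $N^2=L^r(1+\phi(\beta\eta)/L)^r$. For $\xi\ge0$,
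$$(1+\xi)^r\le1+r\xi(1+\xi)^{r-1}\le1+r\xi+2\xi^r .$$
Since $r\phi(t)\le K_pt^2$ and $\phi(t)^r\le t^2$, it follows that
$$N^2\le L^r\Big(1+\frac{\beta^2\eta^2}L\big(K_p+2L^{1-r}\big)\Big)=L^{r-1}(L+\eta^2).$$
So $x$ is an FCW-point. As $L\to\infty$, $R(0,\mathbf 1)/R(x)=\beta^2(s-1)\to(s-1)/K_p$.

**(iv)** Let $N(y,z)=\|(y,\ z_1+\dots+z_s)\|_p$ with $y\in\mathbb R$, and let $x=(1,0)$. Since $\|\cdot\|_p\le\|\cdot\|_2$, this is an FCW-point with $R(x)=1$. Finally, $R(0,\mathbf 1)=s$. ∎

### B.4 Proof of Proposition 5.6

Let $M$ be arbitrarily large.

The norm $N=\max(|x_1|,M|x_2|)$ is monotone submodular. Near $e_1$ it equals $|x_1|$, so $e_1$ is a local minimizer of $F$. However, $F(e_1)/F(e_2)=M^2$.

The seminorm $N=|x_1-Mx_3|+|x_2-Mx_3|$ is symmetric submodular, and it belongs to Application III with $p=1$. Near $x=(1,-1,0)$ it equals $x_1-x_2$, so $x$ is a local minimizer. However, $F(x)/F(e_3)=2M^2$.

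For $p>1$ take $G=\mathrm{diag}(1,M)$. Then $F(1,t)=(1+t^2)/(1+|Mt|^p)^{2/p}$ has zero derivative at $t=0$. If $p>2$, it has a local minimum there. By scale invariance, $e_1$ is a directional point, and it is a local minimizer when $p>2$. Again $F(e_1)/F(e_2)=M^2$. ∎

## C. Proofs for Section 5.3

### C.1 Proof of Theorem 5.7

**(i) and (ii).** Let $Y_t=(1-\Gamma R(x^t)/R^\star)_+\in[0,1]$ and $b_i=\Gamma\Delta_i(x^t)/R^\star\ge0$. Inequality (6) gives $\sum_ib_i\ge Y_t$, and hence
$$\sum_i\min(b_i,Y_t)\ge Y_t .$$
Updating coordinate $i$ gives $Y_{t+1}\le Y_t-\min(b_i,Y_t)$.

Under the random rule, $\mathbb E[Y_{t+1}\mid x^t]\le(1-1/n)Y_t$, so $\mathbb E\,Y_t\le e^{-t/n}$. The event in (i) is $\{Y_t>\epsilon/(1+\epsilon)\}$, and Markov's inequality proves (i).

Under the best improvement rule, $Y_{t+1}\le(1-1/n)Y_t$ holds deterministically. This proves (ii).

**(iii)** Normalize the iterates so that $\|x^t\|_Q=1$. The sequence $R(x^t)$ is nondecreasing, with a limit $R_\infty\in(0,R^\star]$.

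A step with an unattained supremum multiplies $R$ by at least $D_i/Q_{ii}>1$, so there are only finitely many such steps. Every other step satisfies
$$R(x^{t+1})=R_i(x^t)\,\frac{J_i(x^t,\eta^t)}{\|x^t+\eta^te_i\|_Q^2}\ge R(x^t)\Big(1+\frac{\theta(\eta^t)^2}{2(1+|\eta^t|\sqrt{Q_{ii}})^2}\Big).$$
Hence $\eta^t\to0$, and so $x^{t+1}-x^t\to0$.

Choose a subsequence of sweeps whose first iterates converge to some $\bar x$. All iterates of these sweeps converge to $\bar x$, and $R(\bar x)=R_\infty$. When coordinate $i$ is updated at time $t$, we have $R_i(x^t)\le R(x^{t+1})\le R_\infty$. Therefore
$$N(x^t+\eta e_i)^2\le R_\infty J_i(x^t,\eta)\qquad\forall\eta .$$
Passing to the limit for each $i$ and $\eta$ shows that $\bar x$ is an FCW-point. Theorem 5.4 completes the proof. ∎

## D. Proofs for Sections 5.4 and 6

### D.1 Proof of Theorem 5.8

In each case we construct a fixed function $w_0$ and a random function $w$ in the class, with seminorms $N_0$ and $N$. They will have two properties:

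- **(P1)** There is $c>0$, depending only on $\epsilon$, such that $\Pr[w(S)\ne w_0(S)]\le2e^{-3cn}$ for each fixed $S$.
- **(P2)** The value $R^\star$ of $N$ is always at least $2-\epsilon$ (respectively $3-\epsilon$) times the value $R_0^\star$ of $N_0$.

These properties suffice. Fix the random bits of the algorithm and run it on $w_0$. Add to its queries the at most $n$ nonempty level sets that determine the denominator at its output $x$. For large $n$, (P1) shows that $w$ agrees with $w_0$ on all these sets, except with probability at most $2(e^{cn}+n)e^{-3cn}\le e^{-cn}$. When they agree, the run on $w$ returns the same $x$, and $N(x)=N_0(x)$. Thus $R(x)\le R_0^\star$, and (P2) gives the stated ratio. Averaging over the random bits and then over $w$ yields one function $w$ as required.

**(i)** Let $\ell\ge2$ be an integer and $k$ a multiple of $\ell$. Put $m=k/\ell$ and $n=8^\ell(\ell+1)k$. For integers $b\ge0$ define
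$$\psi(b)=\big((1-1/k)^b-(1-1/k)^{\ell k}\big)_+ .$$
The difference $\psi(b)-\psi(b+1)$ equals $(1-1/k)^b/k$ for $b<\ell k$, and it is 0 otherwise. It is therefore nonincreasing in $b$ and at least $\psi(b)/k$.

Let $A\subseteq[n]$ be a uniformly random set of size $k+m$. Put $a(S)=(|S\cap A|-m)_+\in[0,k]$ and $b(S)=|S|-a(S)$. Both are nondecreasing in $S$. Define
$$w_0(S)=\psi(0)-\psi(|S|),\qquad w(S)=\psi(0)-\Big(1-\frac{a(S)}k\Big)\psi(b(S)).$$
The function $w_0$ is nondecreasing and submodular, since it is concave and nondecreasing in $|S|$. The marginal value under $w$ of an element $i\notin S$ is
$$\begin{cases}(1-a/k)\,(\psi(b)-\psi(b+1))&\text{if }i\notin A,\\ \psi(b)-\psi(b+1)&\text{if }i\in A,\ |S\cap A|<m,\\ \psi(b)/k&\text{if }i\in A,\ |S\cap A|\ge m.\end{cases}$$
Each expression is nonnegative and nonincreasing in $S$. As $S$ grows, the only possible switch is from the second case to the third, and it cannot increase the value. So $w$ is nondecreasing and submodular.

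We have $w(S)=w_0(S)$ unless $|S\cap A|>m$ and $|S|<(\ell+1)k$. For a set of this size, a union bound over the $m$-element subsets of $A$ gives
$$\Pr[|S\cap A|>m]\le\binom{k+m}m\Big(\frac{|S|}n\Big)^m\le4^k\,8^{-\ell m}=2^{-k}.$$
For fixed $\ell$, this is (P1).

The norm $N_0(x)$ is the inner product of the sorted entries of $|x|$ with the differences $\psi(b)-\psi(b+1)$. By Cauchy–Schwarz,
$$R_0^\star\le\sum_{b\ge0}\frac{(1-1/k)^{2b}}{k^2}=\frac1{2k-1}.$$
On the other hand, $N(\mathbf 1_A)=w(A)=\psi(0)\ge1-e^{-\ell}$. Hence
$$\frac{R^\star}{R_0^\star}\ge\frac{(2-1/k)(1-e^{-\ell})^2}{1+1/\ell}.$$
Since $k\ge\ell$, this gives (P2) once $\ell$ is large in terms of $\epsilon$.

**(ii)** Let $n$ be even and $\zeta=\epsilon/12$. Draw $\sigma\in\{\pm1\}^n$ uniformly subject to $\sigma([n])=0$. Following Feige et al. (2011), define
$$w_0(S)=|S|(n-|S|),\qquad w(S)=w_0(S)+\big(|\sigma(S)|-\zeta n\big)_+^2 .$$
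Both functions are invariant under taking complements. Every mixed second difference of $w_0$ equals $-2$. The function $t\mapsto(|t|-\zeta n)_+^2$ has a 2-Lipschitz derivative, so the mixed second differences of the added term are at most 2. Thus both functions are submodular.

Hoeffding's inequality for sampling without replacement (Hoeffding, 1963) gives $\Pr[|\sigma(S)|>\zeta n]\le2e^{-\zeta^2n/2}$. This is (P1).

The seminorm $N_0(x)$ is the inner product of the decreasingly sorted entries of $x$ with $(n+1-2j)_{j=1}^n$. Hence
$$R_0^\star\le\sum_{j=1}^n(n+1-2j)^2=\frac{n^3-n}3 .$$
On the other hand,
$$N(\sigma)=2w(\{i:\sigma_i=1\})=2n^2\big(\tfrac14+(\tfrac12-\zeta)^2\big)\ge(1-2\zeta)n^2 .$$
So $R^\star\ge(1-2\zeta)^2n^3$ and $R^\star/R_0^\star\ge3(1-2\zeta)^2\ge3-\epsilon$. This is (P2). ∎

### D.2 Proof of Corollary 6.1

Take $Q=\mathrm{diag}(1/c_1,\dots,1/c_n)$ and $\theta=0$, so that $\kappa=1$. Exchanging the two maximizations in (2) or (3) shows that $R^\star$ is the maximum of $\sum_ic_iv_i^2$ over the polytope. By Cauchy–Schwarz, the greedy vector $v$ at any $x$ satisfies $\sum_ic_iv_i^2\ge R(x)$.

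Unless $w$ is identically zero, some $e_i$ has $N(e_i)>0$ and can serve as $x^0$. A random step costs at most $2n$ queries, and a best improvement step at most $2n^2$. Parts (i) and (ii) of Theorem 5.7 now give the stated query counts.

Conversely, let all $c_i=1$. Every nonzero $v$ in the polytope has $N(v)\ge\|v\|_2^2$, and so $R(v)\ge\|v\|_2^2$. A smaller constant for the polytope problem would therefore contradict Theorem 5.8. ∎

## E. Additional Discussions

### E.1 The Role of Scale Invariance

The sparse recovery model of Yuan (2023a) has the top-$k$ norm $\|\cdot\|_{[k]}$ in its denominator, but its numerator is not homogeneous:
$$\tilde F(x)=\frac{\frac12\|Gx-y\|_2^2+\gamma\|x\|_1}{\gamma\|x\|_{[k]}}.$$
Its FCW-points have no ratio that is bounded in terms of $G$ and $k$. Take $n=k=2$, let $G$ have unit columns with inner product $-\frac12$, and let $y=-G\mathbf 1$. For $i=1,2$,
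$$\tilde F(\mathbf 1+\eta e_i)=1+\frac{2+\eta+\eta^2/2}{\gamma\,(1+|1+\eta|)}\ \ge\ 1+\frac1\gamma=\tilde F(\mathbf 1).$$
The inequality reduces to $\eta^2\ge0$ for $\eta\ge-1$, and to $(\eta+2)^2\ge0$ for $\eta<-1$. So $\mathbf 1$ is an FCW-point for every $\theta\ge0$. Since $\tilde F(-\mathbf 1)=1$, its ratio is $1+1/\gamma$, which is unbounded as $\gamma\to0$.
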